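# Exact Partition of Delay Requirements on Multicast Trees with Convex Costs in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

Abstract—**We study how to divide end-to-end delay bounds among the links of a given multicast tree at minimum total cost. Delays are integers, and each link has a convex cost function that is accessed by evaluation. For a tree with $n$ links, depth $t$ and delay bound $D$, Lorenz and Orda gave an $O(n^2t\log(D/n))$ solution. We give a deterministic exact solution that takes $O(n\log t\log D)$ time, counting evaluations and arithmetic operations at unit cost. The bound does not depend on the cost values. It also holds with a different delay bound for each member and with convex costs at the nodes. If every sub-tree with $k$ links has depth $O(k/\log^6(2k))$, the time is $O(n\log D)$, which is worst-case optimal for deterministic algorithms on such trees.**

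Keywords—**QoS partitioning, Multicast, Convex costs, Resource allocation, Scaling.**

## I. Introduction

A network that guarantees an end-to-end delay must decide how much of that delay each link may use. A tighter local guarantee takes more resources, so the decision has a cost. On a unicast path, minimizing this cost is a classical resource allocation problem. On a multicast tree there is a constraint for each member, and the constraints overlap.

Lorenz and Orda [9] formulated the multicast problem, called MOPQ, for convex link costs. Their main result (Theorem 4 there) solves it in $O(n^2t\log(D/n))$ time, for a tree with $n$ links, depth $t$ and delay bound $D$. Their Theorem 5 gives a similar bound when members have different requirements. Later studies [10], [13] gave approximation schemes for costs that need not be convex.

Faster exact solutions follow from work on convex tension problems, of which MOPQ is a special case. The algorithm of [1] takes $O(n^2\log n\log(nD))$ time here. The descent method of [8], combined with scaling, uses $O(n\log D)$ minimum cuts, each computable in linear time on a tree. Minimum-cost flows with integer linear costs can now be found in almost-linear time [3] and, by a recent preprint [16], in near-linear expected time. Those bounds depend on the magnitude of the costs, and the extension to convex costs in [3] approximates the objective value.

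Near-linear bounds that do not depend on the cost values are known in special cases. These include a path with one constraint [4], a path with bounds on its partial sums [15], and a tree with total-variation link costs and explicit piecewise quadratic node costs [7]. We know of no such published bound for arbitrary convex link costs on a tree.

In this paper we solve MOPQ exactly in $O(n\log t\log D)$ time, where evaluations and arithmetic have unit cost (Theorem 1). For $t=\Theta(n)$ and $D=n^2$, for example, this is $O(n\log^2n)$, against $O(n^3\log n)$ in [9] and $O(n^2\log n)$ by minimum cuts. The solution allows heterogeneous requirements and convex node costs. On trees in which every sub-tree with $k$ links has depth $O(k/\log^6(2k))$, it takes $O(n\log D)$ time (Theorem 2). This matches a worst-case lower bound for deterministic algorithms (Theorem 3).

The obstacle to fast scaling is that rounding errors on links add up along a path. We control them by repeatedly shrinking the range of delays allowed on each link. The new ranges come from approximate solutions and may exclude the optimum. Our main observation (Lemma 3) is that their effect is equivalent to a small horizontal shift of the *node* costs. Shifts at different nodes do not add up.

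Several ingredients are borrowed. Scaling with a proximity bound follows [5], [6], [9]. The closest technique is that of Vidal, Gribel and Jaillet [15], who bound the variables of a sub-path by exact solutions with extreme boundary values. Propagating optimality conditions along a path appears in [11]. We also use heavy paths [14] and the sample-halving idea of [12].

Section II states the model. Section III develops tools for a single path, and Section IV combines them on the tree. Section V gives the lower bound and Section VI concludes. Two technical proofs are in the Appendix.

## II. Model and Problems

### A. QoS Requirements

The tree $\boldsymbol T$ is directed away from its source $s$. It has $n$ links and depth $t$. The sub-tree $\boldsymbol T_l$ consists of link $l$ and all links below it. Its number of links, $|\boldsymbol T_l|$, is the *size* of $l$. Each member $v$ has an integer delay bound $D_v\le D$, and every leaf is a member. We assume $t,D\ge2$, and logarithms are to base 2.

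A partition assigns an integer delay $x_l\ge0$ to each link. We describe it by the *budgets* that remain at the nodes: $d_s=D$, and $d_v=d_u-x_l$ for $l=(u,v)$. The requirement of member $v$ is then $d_v\ge D-D_v$.

### B. Cost Functions

A cost function is real-valued and convex on a known nonempty interval of $\{0,\dots,D\}$, and infinite elsewhere. For the nonincreasing costs of [9], bisection finds this interval in $O(\log D)$ evaluations.

Evaluations, arithmetic operations and comparisons take unit time. Cost values are only added, subtracted and compared. Rounding is applied only to delay quantities, which are binary fractions of $O(\log(nD))$ bits.

### C. Problem Formulation

*Problem MOPQ (with node costs):* Given cost functions $c_l$ for the links and $g_v$ for the nodes $v\ne s$, find integer budgets with $d_s=D$ that minimize
$$\sum_{l=(u,v)}c_l(d_u-d_v)+\sum_{v\ne s}g_v(d_v).$$

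We assume that a solution of finite cost exists. Both the homogeneous and the heterogeneous problems of [9] are special cases: let $g_v$ be zero on $[D-D_v,D]$ for a member, and on $[0,D]$ for any other node.

To remove ties and infinite values, we *regularize* the problem with a small $\epsilon>0$:

1. Interpolate each cost linearly on its interval. Outside it, use the value at the nearest endpoint plus $1/\epsilon$ times the distance to that endpoint.
2. Below each leaf, add a zero-cost link to a new *ground* node, whose budget is fixed at 0.
3. Add $\epsilon d_v$ to each $g_v$ and $\epsilon^2x^2/2$ to each link cost, and allow real budgets.

*Lemma 1:* For all sufficiently small $\epsilon$, the regularized problem is convex and has a unique minimizer $d^*$. It is integral and solves Problem MOPQ.

The proof is in the Appendix. We treat $\epsilon$ symbolically. A slope is stored as its four coefficients of $\epsilon^{-1},1,\epsilon,\epsilon^2$, and slopes are compared lexicographically. This run coincides with the run for every sufficiently small real $\epsilon$, so the analysis treats $\epsilon$ as a number. A one-sided derivative at any point takes $O(1)$ time.

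### D. Prices and Proximity

The algorithm modifies the regularized problem in several steps. Each resulting *instance* is a tree with convex node costs and strongly convex link costs. Each cost is a finite function on the reals, possibly restricted to a closed interval. At least one node is fixed, meaning that its cost is restricted to one point. A feasible instance therefore has a unique minimizer.

A number $\nu$ *fits* a convex function $g$ *at $p$ within $R$* if $\nu\in\partial g(y)$ for some $y$ with $|y-p|\le R$. For finite $g$, this means $g'_-(p-R)\le\nu\le g'_+(p+R)$. Such numbers form an interval, and fitting is preserved under sums of finite functions. If $\nu$ fits $g$ at $p$ within $R$, and $\nu'$ fits $g$ at $p'$ within $R'$, then
$$\nu<\nu'\quad\Longrightarrow\quad p-p'\le R+R'.\tag{1}$$

Given link *prices* $\lambda_l$, the *imbalance* $\nu_v$ is the price of the link entering $v$ (zero at the root) minus the prices of the links leaving $v$. Budgets $p$ and prices $\lambda$ form an *$R$-certificate* if:

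- $\lambda_l\in\partial c_l(p_u-p_v)$ for every link $l=(u,v)$;
- every $\nu_v$ fits $g_v$ at $p_v$ within $R$.

By the standard optimality conditions, the minimizer has a 0-certificate.

*Lemma 2:* If $(p,\lambda)$ is an $R$-certificate and $d$ is the minimizer, then $\|p-d\|_\infty\le R$.

*Proof:* Let $d'_v$ be the point of $[p_v-R,p_v+R]$ nearest to $d_v$, and let $w=d-d'$. Truncation to $[-R,R]$ is nondecreasing and 1-Lipschitz. Hence $d'_u-d'_v$ lies between $p_u-p_v$ and $d_u-d_v$, and convexity gives
$$c_l(d_u-d_v)-c_l(d'_u-d'_v)\ge\lambda_l(w_u-w_v).$$
If $w_v\ne0$, then $d'_v$ lies between $d_v$ and a point where $\nu_v$ is a subgradient. Thus $g_v(d_v)-g_v(d'_v)\ge\nu_vw_v$ for all $v$. The right-hand sides, over all links and nodes, sum to zero. So $d'$ is a minimizer, and $d'=d$. ■

## III. Solution on a Path

### A. Notations

A *segment* has nodes $0,\dots,L$, numbered from the bottom. Link $i$ leads from node $i$ down to node $i-1$. Each inner node $i$ has a finite, convex, piecewise linear cost $h_i$, given by its initial slope and a list of *kinks*. A kink is a location together with a nonnegative jump in slope. The total number of kinks is $q$.

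Each link has a regularized cost, restricted to a bounded interval. Its *response* $X_i(\lambda)$ is the unique $x$ with $\lambda\in\partial c_i(x)$. The response is continuous and nondecreasing.

We never compute responses exactly. The restriction is stored as two prices $\underline\lambda_i\le\overline\lambda_i$, whose unrestricted responses are the ends of the interval. Restricting further to $x\ge X_i(\alpha)$ takes constant time and changes the response to $X_i(\max(\lambda,\alpha))$.

For any $x$, we can compute in constant time a *threshold* $\vartheta_i(x)$ such that
$$X_i(\lambda)>x\iff\lambda>\vartheta_i(x).$$
It is the unrestricted right derivative at $x$, replaced by $-\infty$ if it is below $\underline\lambda_i$ and by $+\infty$ if it is at least $\overline\lambda_i$.

We also keep an explicit *enclosure* $[A_i,B_i]$ that contains the range of $X_i$. The *width* of the segment is $\sum_i(B_i-A_i)$. For closed intervals $I$ and $J$, the segment *spans* $(I,J)$ if
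$$\sum_i\min X_i\le\min J-\max I,\qquad\sum_i\max X_i\ge\max J-\min I.$$

A *profile* $(p,\lambda)$ consists of budgets $p_0,\dots,p_L$ and prices $\lambda_1,\dots,\lambda_L$. It has *error* $R$ if $\lambda_{i+1}-\lambda_i$ fits $h_i$ at $p_i$ within $R$ for each inner node $i$. Its *excess* on link $i$ is $p_i-p_{i-1}-X_i(\lambda_i)$. It is *tight* if all excesses are zero.

The parameters $V,W,M,K$ below are powers of two.

### B. Restriction by an Approximate Solution

The next lemma shows that an approximate profile can be used to restrict the links. The added error does not depend on $L$.

*Lemma 3:* Let $(a,\alpha)$ be a profile with error $\eta$ and nonnegative excesses. Restrict each link $i$ to $x\ge X_i(\alpha_i)$. Let $(p,\lambda)$ be a tight profile of the restricted segment, with error $R$, such that
$$p_0<a_0-R-\eta,\qquad p_L>a_L+R+\eta.$$
Then $(p,\max(\lambda,\alpha))$ is a tight profile of the original segment with error $R+2\eta$. Its first and last prices are $\lambda_1$ and $\lambda_L$.

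*Proof:* Tightness follows from the formula for the restricted response.

Put $f_k=p_k-a_k$, and consider a maximal run of links $i,\dots,j$ on which $\lambda_k<\alpha_k$. On these links, $p_k-p_{k-1}=X_k(\alpha_k)\le a_k-a_{k-1}$. Hence
$$f_{i-1}\ge f_i\ge\dots\ge f_j.$$
If $i>1$, maximality gives $\lambda_i-\lambda_{i-1}<\alpha_i-\alpha_{i-1}$, so $f_{i-1}\le R+\eta$ by (1). If $i=1$, we have the stronger bound $f_0<-R-\eta$. Similarly, $f_j\ge-R-\eta$ if $j<L$, and $f_j>R+\eta$ if $j=L$.

Together these bounds exclude both $i=1$ and $j=L$, so the first and last prices are unchanged. They also give $|f_k|\le R+\eta$ for $i-1\le k\le j$.

Only nodes of such runs change their imbalance. The new imbalance at node $k$ is
$$\max(\lambda_{k+1},\alpha_{k+1})-\max(\lambda_k,\alpha_k),$$
which lies between $\lambda_{k+1}-\lambda_k$ and $\alpha_{k+1}-\alpha_k$. Both of these fit $h_k$ at $p_k$ within $R+2\eta$, so the new imbalance does too. ■

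Negating budgets and prices gives a mirror statement for upper restrictions. The same holds for Lemma 5 below.

### C. Linear-Time Approximate Solution

We next construct the profiles that Lemma 3 needs. The construction uses the following search, which is proved in the Appendix.

*Lemma 4:* Consider $b$ consecutive links of width at most $512\kappa$, with given initial prices. A sequence of $m$ steps is given. Each step continuously raises, by a given amount, the prices of all links from a given link upward. Let $\ell$ be the sum of the responses, as a function of time. For any $\ell_0$, in $O(b+m)$ time we can do one of the following:

- find a moment at which $|\ell-\ell_0|\le\kappa$;
- certify that $\ell\ge\ell_0-\kappa$ throughout;
- certify that $\ell\le\ell_0+\kappa$ throughout.

*Lemma 5 (Procedure SHOOT):* Let a segment have width at most $W$, let $M\ge1$, and let $z-z_0\le\sum_i\max X_i$. In $O(L+q+M^2)$ time we can compute the prices of a profile such that:

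1. $p_0=z_0$, and the error is $W/M$;
2. the excesses are nonnegative and sum to less than $W/64$;
3. either $p_L=z$, or $p_L>z$ and every response is at its minimum.

*Proof:* Put $w=W/(4M)$ and $\kappa=w/256$.

*Blocks.* Replace each link of width greater than $w$ by a series of links of width at most $w$. The first has response $\min(X_i,A_i+w)$. The others have responses $X_i-A_i-jw$ truncated to $[0,w]$, for $j=1,2,\dots$. The nodes between them have zero cost, which forces their prices to agree. This adds at most $4M$ links and preserves the width. A profile of the new segment gives one of the old.

Group the links greedily into blocks of width at most $2w$, all but the last having width at least $w$. There are at most $5M$ blocks. A block *owns* the lower node of each of its links.

*Schedules.* We describe a profile by $\lambda_1$, a *portion* of the jump of each kink, and a *length* for each block. The imbalance at an inner node is its initial slope plus the portions of its kinks. The lengths and $p_0=z_0$ determine the budgets at the ends of the blocks. Within a block, all excess is placed on the top link.

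A *schedule* varies these quantities continuously, one at a time. A *price step* raises $\lambda_1$ or one portion. A *budget step* raises one length by $\kappa$.

We start with a single price step, which takes $\lambda_1$ from $-\Omega$ to $\Omega$. Here $\Omega$ is the sum of the absolute values of all restricting prices, initial slopes and jumps. Thus all responses will be minimal at the start and maximal at the end. We then add the blocks from the bottom up, inserting the steps of each block as follows.

*Inserting kinks.* For an inner node $i$ owned by the block, let $\hat p_i$ be the budget at the bottom of the block plus the sum of $A_j$ over the block's links below $i$. Then $0\le p_i-\hat p_i\le2w$. The value $\hat p_i$ changes only in budget steps of lower blocks, by $\kappa$ in each.

A kink at location $y$ has its full portion throughout if $y\le\hat p_i$ at the start. Otherwise its portion starts at zero. It is raised to the full jump immediately after the first budget step that makes $\hat p_i\ge y$, if there is one.

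At every moment, kinks with a positive portion satisfy $y\le\hat p_i$, and kinks that are not full satisfy $y>\hat p_i-\kappa$. So the imbalance is a subgradient of $h_i$ somewhere in $[\hat p_i-\kappa,\hat p_i]$. It fits at $p_i$ within $2w+\kappa<W/M$.

*Inserting budget steps.* Let $A$ be the sum of the $A_i$ over the block, and let $\ell$ be the sum of its responses. For $k=1,\dots,512$, apply Lemma 4 to the price steps with $\ell_0=A+k\kappa$, and define $\sigma_k\in[0,1]$ as follows. If a moment is found, $\sigma_k$ rises from 0 to 1 in a budget step inserted at that moment. In the second and third outcomes, $\sigma_k$ is constantly 1 and 0, respectively.

Give the block the length $A+(\sigma+2)\kappa$, where $\sigma=\sum_k\sigma_k$. At every moment,
$$\sigma_k>0\Rightarrow\ell\ge A+(k-1)\kappa,\qquad\sigma_k<1\Rightarrow\ell\le A+(k+1)\kappa.$$
The largest $k$ with $\sigma_k>0$ is at least $\sigma$, and the smallest $k$ with $\sigma_k<1$ is at most $\sigma+1$. If either does not exist, use $A\le\ell\le A+512\kappa$ instead. We obtain
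$$A+(\sigma-1)\kappa\le\ell\le A+(\sigma+2)\kappa.$$
The excess of the block thus lies in $[0,3\kappa]$. The total excess is at most $15M\kappa<W/64$.

*Output and time.* In the final schedule, $p_L$ is continuous and nondecreasing, and it ends at or above $z$. Take a moment with $p_L=z$, or the start if $p_L>z$ there.

Before adding a block, merge each run of consecutive price steps. This loses nothing, since they all act alike on higher links. There are $O(M)$ budget steps, so the merged schedule has $O(M)$ steps. A block with $b$ links and $q'$ kinks then takes $O(b+q'+M)$ time, with its kinks placed by bucket sorting.

Keep the schedule of each block. One downward pass through these schedules converts the chosen moment into $\lambda_1$ and the portions, and hence into prices. The total time is $O(L+q+M^2)$. ■

### D. Narrowing and Tabulating

Two calls to SHOOT halve the width of a segment.

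*Lemma 6 (Procedure NARROW):* Let a segment of width at most $W$ span $(I,J)$, where $|I|+|J|\le W/16$, and let $M\ge256$. In $O(L+q+M^2)$ time we can restrict its links so that:

1. it has width at most $W/2$ and still spans $(I,J)$;
2. every tight profile with $p_0\in I$, $p_L\in J$ and error $R\le W/64$ yields a tight profile of the original segment with error $R+4W/M$, the same budgets, and the same first and last prices.

*Proof:* Call SHOOT with $z_0=\max I+W/32$ and $z=\min J-W/32$, and restrict as in Lemma 3. The new value of $\sum_i\min X_i$ is at least $z-z_0-W/64$. It is either unchanged or at most $z-z_0$, so spanning is preserved. Then perform the mirror operation on the restricted segment. Now
$$\sum_i(\max X_i-\min X_i)\le|I|+|J|+W/8+W/32<W/4.$$

Choose a power of two $\delta\in(W/(16L),W/(8L)]$, and scan each old enclosure at spacing $\delta$. There are $O(L)$ points in all. A threshold is $-\infty$ exactly below $\min X_i$, and $+\infty$ exactly from $\max X_i$ on. So the scan locates each end of each range within $\delta$. The new enclosures have total length at most $W/4+2L\delta\le W/2$.

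For the second claim, apply Lemma 3 twice with $\eta=W/M$, undoing the upper restriction first. Its conditions at the two ends hold because $R+3\eta<W/32$. ■

Fix $V$ and put $U=[-2V,2V]$. Divide $U$ into $K$ *cells* of length $\tau=4V/K$.

*Lemma 7 (Procedure TABULATE):* Let a segment of width at most $128V$ span $(\{0\},U)$. In $O(K(L+q+K^2))$ time we can compute, for each cell $J$, a price $\mu_J$ and estimates $\hat p^J_i$ with the following property. Some tight profile with error $2\tau$ satisfies
$$p_0=0,\qquad p_L\in J,\qquad\lambda_L=\mu_J,\qquad|\hat p^J_i-p_i|\le32\tau\ \text{ for all }i.$$

*Proof:* Put $M=256K$. We recurse on intervals $J$, starting from $U$. A call has its own copy of the segment, which has width at most $W=32|J|$ and spans $(\{0\},J)$. If $J$ is not a cell, apply NARROW and recurse on both halves of $J$. There are fewer than $2K$ calls.

If $J$ is a cell, call SHOOT with $z_0=0$ and $z=\max J$. The excesses sum to less than $\tau/2$. The responses cannot all be minimal, since spanning would then give $p_L<\min J+\tau/2$. Hence $p_L=\max J$.

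Removing the excesses lowers each budget by less than $\tau/2$. This gives a tight profile with $p_L\in J$ and error $\tau=W/32$. Record its last price as $\mu_J$, and put $\hat p^J_i=\sum_{j\le i}A_j$. These estimates are accurate to within $W=32\tau$.

Now undo the narrowings, going up the recursion. An error of $W/32$ at a call is $(2W)/64$ at its parent, so Lemma 6 applies. It gives error $W/32+8W/M\le(2W)/32$, and the argument continues. The values of $W$ along the way sum to at most $256V$. So the final error is at most $\tau+1024V/M=2\tau$. ■

## IV. Solution to Problem MOPQ

### A. Decomposition of the Tree

In this section, sizes refer to the regularized tree, which has $N\le2n$ links. Continue each link by a link of largest size directly below it. This partitions the links into *heavy paths* [14], each ending at a ground node. A heavy path *hangs* at its top node, which is the source or an inner node of another heavy path.

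A heavy path has *rank* $r$ if its top link has size in $(2^r,2^{r+1}]$. Paths that hang at its inner nodes have less than half its size, and so have smaller rank. Paths of equal rank therefore have disjoint sub-trees, and at most $N/2^r$ paths have rank $r$.

An *$r$-segment* is a maximal run of links of a heavy path with a common value of $\lceil|\boldsymbol T_l|/2^r\rceil$. The definition gives the following facts.

- A 0-segment is a single link. For $r\ge1$, an $r$-segment consists of one or two $(r-1)$-segments.
- A path of rank $r$ consists of at most two $r$-segments.
- A path that hangs at an inner node of an $r$-segment has size less than $2^r$, and so has rank less than $r$.

Let $\rho=2\lceil\log(t+1)\rceil$, and define
$$k_r=\begin{cases}\min\{(r+1)^2,\rho\}&r<\rho,\\(r+1)^2&r\ge\rho.\end{cases}$$
Let $K_r$ be the least power of two that is at least $2^{11}k_r$, and put $\tau_r=4V/K_r$. The sequence $K_r$ is nondecreasing, and $K_r\ge r$. Since $\sum_r1/k_r\le\pi^2/6+1<4$, we have
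$$\sum_r\tau_r\le V/128.\tag{2}$$

### B. The Algorithm

Algorithm REFINE (Fig. 1) receives estimates within $V$ of $d^*$ that are exact at the fixed nodes. It returns such estimates within $V/2$. We translate coordinates so that the given estimates are all zero.

```
REFINE(V):
1  restrict every link to [-4V, 4V]
2  divide U into 128 equal intervals; at each non-fixed node, use
     on each interval the right derivative at its left end
3  for r = 0, 1, ... while links remain do
4      if r > 0, NARROW each remaining r-segment that has two
         (r-1)-segments, with I = J = U, W = 128V, M = 256 K_r
5      for each heavy path of rank r do
6          TABULATE it, with K = K_r
7          delete it, and add its table to the cost of its top node
8  for each heavy path, in order of decreasing rank, do
9      let J be a cell that contains the estimate at its top node
10     give its inner nodes the estimates recorded for J
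```
Fig. 1. Algorithm REFINE

The *table* of a path is a convex piecewise linear function. Its slope on a cell is the maximum of $\mu_J$ over that cell and all cells to its left. Tables, and the functions of Line (2), continue linearly outside $U$. Fixed nodes keep the estimate zero.

The calls are legitimate. By induction, after Line (4) every remaining $r$-segment has width at most $64V$ and spans $(U,U)$. A union of two such segments has width at most $128V$ and also spans $(U,U)$. When a segment or path is processed, all paths hanging at its inner nodes have already been replaced by tables.

### C. Analysis

We first follow the exact minimizer of the instance as it changes.

*Lemma 8:* On the nodes that remain, the minimizer moves in the maximum norm by at most $V/16$ in Lines (1)–(2). In iteration $r$, it moves by at most $\tau_r/2$ in Line (4), and by at most $4\tau_r$ in Lines (5)–(7).

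*Proof:* By induction and (2), the minimizer $d$ before each change satisfies $\|d\|_\infty\le9V/8$. Let $(d,\lambda^*)$ be its 0-certificate.

*Lines (1)–(2).* Here $\|d\|_\infty\le V$, so the link conditions survive the restriction. The intervals have length $V/32$. Hence the new slope of $g_v$ is at most the imbalance $\nu_v$ at $d_v-V/16$, and at least $\nu_v$ at $d_v+V/16$. Thus $(d,\lambda^*)$ is a $V/16$-certificate for the new instance, and Lemma 2 applies.

*Line (4).* In both the old and the new instance, temporarily confine the end nodes of the narrowed segments to $U$. The old minimizer is still $d$. The new instance is feasible: keep $d$ except at the inner nodes of these segments, and fill those in by spanning.

Let $p$ be its minimizer. Its 0-certificate gives a tight profile with error 0 on each narrowed segment. Apply Lemma 6 to each of them. The first and last prices are unchanged, so only the imbalances at their inner nodes change. We obtain a certificate for the old confined instance, with budgets $p$ and error $4W/M=\tau_r/2$.

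By Lemma 2, $\|p-d\|_\infty\le\tau_r/2$. The temporary constraints are therefore inactive, and $p$ minimizes the new instance without them.

*Lines (5)–(7).* Consider one deleted path, indexed as a segment, and write $\tau=\tau_r$. Let $(p,\lambda)$ be the profile of Lemma 7 for a cell $J$.

Suppose $\mu_J>\lambda^*_L$. Let $i$ be smallest such that $\lambda_k>\lambda^*_k$ for all $k\ge i$. Then $p-d$ is nondecreasing from node $i-1$ to node $L$. At node $i-1$ it is zero if $i=1$, and otherwise it is at least $-2\tau$ by (1). Thus $p_L\ge d_L-2\tau$. Symmetrically, $\mu_J<\lambda^*_L$ implies $p_L\le d_L+2\tau$.

It follows that $\mu_J\le\lambda_L^*$ for a cell containing $d_L-4\tau$ and for all cells to its left. Likewise, $\mu_J\ge\lambda_L^*$ for a cell containing $d_L+4\tau$. Both points lie in $U$. So $\lambda^*_L$ fits the table at $d_L$ within $4\tau$.

Deleting the path raises the imbalance at its top node by exactly $\lambda_L^*$. Fitting is preserved under sums, and any number fits at the source. Hence what remains of $(d,\lambda^*)$ after all the deletions is a $4\tau$-certificate, and Lemma 2 applies. ■

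*Lemma 9:* The estimates returned by REFINE are within $V/2$ of $d^*$.

*Proof:* Let $d^r$ be the minimizer just before Line (5) of iteration $r$. Let $e_r$ be the largest distance between $d^r$ and the returned estimates, over the nodes then present. After the last iteration only the source remains, and its error is zero.

By Lemma 8, the estimates at nodes that survive iteration $r$ are within
$$e'=e_{r+1}+\tau_{r+1}/2+4\tau_r$$
of $d^r$. On a path of rank $r$, the budgets $d^r$ minimize the path's own cost with its two ends fixed. The profile of the cell chosen at Line (9) has its top within $e'+\tau_r$ of $d^r$, and has error $2\tau_r$. It is therefore an $(e'+\tau_r)$-certificate for that path. Lemmas 2 and 7 give $e_r\le e'+33\tau_r$.

By (2), $e_r\le38V/128$ for all $r$. This also shows, along the same induction, that each estimate used at Line (9) lies in $U$. Finally, $e_0+V/16<V/2$. ■

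*Lemma 10:* For a heavy path $Q$, let $L_Q$ be its length, $r(Q)$ its rank, and $q_Q$ its number of kinks when it is tabulated. REFINE takes time
$$O\Big(n+\sum_Q(L_Q+q_Q)K_{r(Q)}\Big).$$
Moreover, $\sum_Q(L_Q+q_Q)=O(n)$ and $q_Q\le L_QK_{r(Q)}$.

*Proof:* Store each node cost as an array of slopes, on the finest grid used at that node so far. The grids are nested, so adding a table of rank $r$ takes $O(K_r)$ time. An inner node of $Q$ has at most $K_{r(Q)}$ kinks. Also,
$$\sum_Qq_Q\le128N+\sum_rK_rN/2^r=O(n).$$

Each link and kink of $Q$ takes part in at most $r(Q)\le K_{r(Q)}$ calls at Line (4), and in one call at Line (6). This gives the stated sum. What remains is $O(K_r^2)$ for each call at Line (4) and $O(K_r^3)$ for each call at Line (6).

At most $2N/2^r$ paths remain in iteration $r$. Cut them at the nodes where another remaining path hangs, leaving at most $4N/2^r$ pieces. If sizes grow by $\Delta$ along a piece, the piece meets at most $\Delta/2^r+2$ of the $r$-segments. The quantity $\Delta$ counts links of the piece and of the deleted sub-trees at its inner nodes. These sets are disjoint for different pieces.

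So iteration $r$ makes $O(n/2^r)$ calls. The remaining time is $O(\sum_rK_r^3n/2^r)=O(n)$. ■

We can now state the main result.

*Theorem 1:* In the model of Section II, Problem MOPQ with integer delays and convex link and node costs is solved exactly and deterministically in $O(n\log t\log D)$ time. This includes heterogeneous delay bounds.

*Proof:* Start with the estimate $D$ at the source and 0 elsewhere, and let $V$ be the least power of two that is at least $D$. Call REFINE and halve $V$, until $V<1/2$. By Lemmas 1 and 9, rounding the estimates to the nearest integers gives the optimal budgets $d^*$. There are $O(\log D)$ calls.

Apply Lemma 10 to each call. Paths of rank $r<\rho$ have $K_r=O(\log t)$, and together contribute $O(n\log t)$. A path of rank $r\ge\rho$ has $L_Q\le t+1\le2^{r/2}$. Such paths contribute
$$O\Big(\sum_{r\ge\rho}\frac n{2^r}\,2^{r/2}(r+1)^4\Big)=O(n).\qquad■$$

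The factor $\log t$ disappears unless some sub-trees are nearly as deep as they are large.

*Theorem 2:* Fix a constant $C$. Suppose that every sub-tree $\boldsymbol T_l$ of the input with $k$ links has depth at most $Ck/\log^6(2k)$. Then the algorithm of Theorem 1 takes $O(n\log D)$ time.

*Proof:* Ground links at most double the sizes and add one to the depths. So a path of rank $r$ has $L_Q=O(2^r/(r+1)^6)$. Its term in Lemma 10 is $O(L_QK_r^2)=O(2^r/(r+1)^2)$. There are at most $N/2^r$ such paths, so each call to REFINE takes $O(n)$ time. ■

## V. A Lower Bound

The following bound uses the standard adversary for binary search. Related lower bounds for unicast allocation appear in [5].

*Theorem 3:* Suppose that $b$ links of the tree have at least one link below them, and only leaf links below them. Every deterministic exact algorithm needs at least $b(\log(D+2)-1)$ evaluations in the worst case. This holds even with one common delay bound, nonincreasing link costs and no further node costs.

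*Proof:* Give each of these links $l$ the cost $f_l(x)-x$ on $\{0,\dots,D\}$, where $f_l$ is convex with slopes in $(-1,1)$. Give one leaf link below it the cost $-x$, and give all other links cost zero. The optimal cost is $\sum_l(\min f_l-D)$, and every optimal partition has $x_l$ minimizing $f_l$.

For each $l$, the adversary maintains a convex $f_l$ that agrees with its past answers. The minimizers of $f_l$ form an interval $S$ of unqueried points. Initially $f_l=0$.

When a point $x\in S$ is queried and $|S|\ge2$, let $S'$ be the larger side of $S\setminus\{x\}$. Before answering, the adversary adds to $f_l$, on $S$ only, a tiny positive multiple of the distance to $S'$. The slopes just outside $S$ are nonzero, so convexity is preserved. The new set of minimizers is $S'$, and $|S'|+1\ge(|S|+1)/2$.

While $|S|\ge2$, a similar change can make either end of $S$ the unique minimizer, so the algorithm cannot stop. Reaching $|S|=1$ from $|S|=D+1$ takes at least $\log(D+2)-1$ queries to $f_l$. ■

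Complete binary trees satisfy the hypothesis of Theorem 2 for a suitable $C$, and they have $b=\Omega(n)$. The worst-case deterministic complexity on that class is therefore $\Theta(n\log D)$.

## VI. Conclusions

We showed that an optimal integer delay partition on a multicast tree with convex costs can be found in $O(n\log t\log D)$ unit-cost operations, whatever the cost values. The method restricts link delays by approximate solutions and converts the resulting error into shifts of the node costs.

The bound is worst-case optimal for deterministic algorithms on the trees of Theorem 2. On arbitrary trees, a factor of $\log t$ separates it from the lower bound, and we have not closed this gap. The constants were chosen to simplify the proofs and are large, so a practical implementation would need further work.

## Appendix

*Proof of Lemma 1:* The extended costs are convex once $1/\epsilon$ exceeds the absolute values of all original slopes.

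A convex function of a difference is submodular. So the optimal solutions of Problem MOPQ are closed under componentwise minimum, and there is a least one, $d^*$. Let $\Psi$ be the regularized objective without its quadratic terms. We claim that, for small $\epsilon$,
$$\Psi(d)\ge\Psi(d^*)+\epsilon\|d-d^*\|_1\tag{3}$$
for all $d$ with the prescribed values at the fixed nodes.

First let $d$ be integral. If it is optimal, then $d\ge d^*$ and equality holds. There are finitely many feasible nonoptimal points, and (3) holds at each of them for small $\epsilon$. If $d$ is infeasible, the total distance $P$ of the arguments from their intervals is at least 1, and $\|d-d^*\|_1\le P+nD$. The original cost terms are bounded, so the penalty $P/\epsilon$ gives (3) uniformly.

Now let $d$ be real, and let $\theta$ be uniform in $[0,1)$. In the vector with entries $\lfloor d_v+\theta\rfloor$, each budget and each difference is rounded to an adjacent integer with unchanged mean. So $\Psi(d)$ is the mean of $\Psi$ at these vectors, and (3) follows from the convexity of the norm.

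Finally, the quadratic terms are convex and have gradient $O(\epsilon^2)$ at $d^*$. By (3), $d^*$ remains the unique minimizer when they are added. ■

*Proof of Lemma 4:* Choose a power of two $\delta\in(\kappa/(4b),\kappa/(2b)]$. For each link $i$, create an *item* for each of the points $A_i,A_i+\delta,\dots$ below $B_i$. An item is *active* when the price of its link exceeds its threshold. There are at most $\gamma b$ items, where $\gamma=2049$.

Estimate $\ell$ by $\sum_iA_i$ plus $\delta$ times the number of active items. The error is at most $b\delta$. We will count the active items to within $b$, so every estimate has error at most $2b\delta\le\kappa$.

If the estimate at the start is at least $\ell_0$, report the second outcome. If the estimate at the end is less than $\ell_0$, report the third. Otherwise maintain an interval of *unresolved* steps, with $\ell\le\ell_0+\kappa$ at its start and $\ell\ge\ell_0-\kappa$ at its end. An estimate between its two halves tells us which half to keep.

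Keep the items in link order, and keep the unresolved steps ordered by the first link they affect. When earlier steps are discarded, subtract their amounts from the affected thresholds. Treat the initial prices in the same way. A bisection then takes time linear in the current numbers of items and unresolved steps.

Bisect until at most $\max(1,b/16)$ steps are unresolved. This takes $O(m+b\log(2+m/b))=O(m+b)$ time. While more than one step remains, perform rounds $j=0,1,\dots$. Round $j$ begins with at most $b/4^{j+2}$ unresolved steps and at most $\gamma b/2^j$ items, each of weight $2^j$. It does the following.

1. Split the item list into groups of at most $16\gamma2^j$ items, so that each unresolved step affects all of a group or none of it. At most $3b/4^{j+2}$ groups are needed.
2. Sort each group by its adjusted thresholds. Keep the items of even rank and double their weights.
3. Bisect up to three times, leaving at most $\max(1,b/4^{j+3})$ unresolved steps.

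At any unresolved moment, the active items of a group form a prefix of its sorted order. So the second operation changes the weighted count by at most $2^j$ per group. The total change is at most $\sum_j2^j\cdot3b/4^{j+2}<b$, as required. Round $j$ takes $O((j+1)b/2^j)$ time, so all rounds take $O(b)$.

When one step remains, take the infimum of its moments at which the estimate is at least $\ell_0$, or its end if there is none. All items have equal weight, so linear-time selection [2] among the affected items finds this moment. The continuity of $\ell$, with the bounds at the two ends of the step, gives $|\ell-\ell_0|\le\kappa$ there. ■
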